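# Friends Are Superlinearly Advantageous in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** MeritFed (Tupitsa et al., 2024) combines the clients' stochastic gradients with the convex weights that minimize a target client's loss after one step. Its known guarantee matches that of averaging over the $G$ clients who share the target's distribution, its *friends*. We ask how much better than averaging it is. For quadratic objectives with Gaussian noise, we determine its stationary error up to constants, jointly in $G$, the stepsize $\gamma$ and the noise spectrum. The method behaves like averaging with every noise eigenvalue capped at an explicit level. If the eigenvalues decay as $j^{-a}$, its error has order $\gamma^{2-1/a}G^{-a}$, against $\gamma/G$ for averaging. The superlinear speed-up in $G$ persists for non-convex objectives and arbitrary Byzantine participants. The improved exponent of $\gamma$ does not: one honest client with a slightly shifted optimum removes it.

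## 1 Introduction

Collaboration in Federated Learning (FL) is usually measured against a linear speed-up. Averaging $G$ independent stochastic gradients divides the variance by $G$, and a personalized method counts as successful if it matches this without knowing which clients to average.

**Merit-based aggregation.** MeritFed passes this test. Its proof compares the chosen weights with one fixed competitor, the uniform distribution on the friends. However, the method chooses its weights *after* seeing the gradients, so it can also choose among realizations of the noise. The comparison with fixed weights discards this ability.

**The value of a friend.** What is that ability worth, even when all clients are friends and nobody needs to be identified? We show that it changes the exponents of both $G$ and $\gamma$.

### 1.1 Setup

There are $n$ clients, and the goal is to minimize the target's loss $f:\mathbb R^d\to\mathbb R$, whose infimum $f^*$ is finite. At round $t$, each client $i$ in an unknown set $\mathcal G$ of size $G\ge2$ sends $g_i^t=\nabla f(x^t)+\xi_i^t$, where $\xi_i^t$ is centered noise. The baseline *SGD Ideal* averages these $G$ vectors.

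We write $\Delta_1^n$ for the unit simplex and $\|u\|_\Sigma^2=u^\top\Sigma u$. The symbol $\asymp$ denotes equality up to constant factors.

### 1.2 Contribution

- **The stationary error.** When all clients are friends, we prove matching upper and lower bounds for quadratics with Gaussian noise and any regular spectrum (Theorem 3.3). They hold for every $G\ge2$ and lose no logarithm or condition number.
- **Superlinear speed-up under attack.** For smooth non-convex objectives and arbitrary other clients, we replace the total variance in the known bound by a tail sum of the noise spectrum (Theorem 3.5).
- **The price of almost-friends.** Honest clients whose optimum is slightly shifted make Theorem 3.5 tight. Up to a constant, they do as much damage as any Byzantine attack (Theorem 3.6).

### 1.3 Related work

**Loss-based aggregation.** Tupitsa et al. (2024) prove a bound with the noise term $\gamma L\sigma^2/G$. Molodtsov et al. (2025) obtain the same term for AutoBant, which uses this rule with a trial loss. Both analyses compare with the average of the honest clients.

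**Greedy selection.** On mean estimation, MeritFed is a relative of herding (Chen et al., 2010). Bach et al. (2012) showed that the assumption behind the fast rate of herding fails in infinite dimension. The general guarantees for greedy selection from random candidates are at the Monte Carlo scale (Teymur et al., 2021).

In fixed dimension, selection is known to keep random sums small (Aru et al., 2018), and it drives random search (Bergou et al., 2020). This anticipates the $\gamma^2$ scaling in our isotropic example. We are not aware of an earlier two-sided spectral rate for such dynamics.

**Random convex hulls.** A single convex combination of random points can approximate their mean faster than their average does (Hayakawa, 2026; Neumayer et al., 2026). The relevant spectral tail also governs random sections of ellipsoids (Hinrichs et al., 2021). We claim no novelty for this one-round effect, and Lemma A.1 applies the small-ball method of Mendelson (2015). Our main theorem concerns what accumulates over rounds. Its proof borrows the idea of leaving out one coordinate from El Karoui et al. (2013).

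## 2 MeritFed as a Random Projection

At each round the server computes

$$
w^{t+1}\approx\arg\min_{w\in\Delta_1^n} f\Big(x^t-\gamma\sum_{i=1}^n w_ig_i^t\Big),\qquad x^{t+1}=x^t-\gamma\sum_{i=1}^n w_i^{t+1}g_i^t .
$$

As in the original analysis, the accuracy is $\delta$ if the conditional expectation of $f(x^{t+1})$ exceeds this minimum by at most $\delta$.

Suppose that $f(x)=\frac12x^\top Hx$ with $0\prec\mu I\preceq H\preceq LI$, that $\gamma\le 1/(2L)$ and $\delta=0$, and that all clients are friends with i.i.d. noise. Put $y=H^{1/2}x/\gamma$, so that $f(x)=\gamma^2\|y\|^2/2$. Let $\Xi$ have the columns $\Xi_i=-H^{1/2}\xi_i$. One round then reads

$$
z=(I-\gamma H)y,\qquad w\in\arg\min_{w'\in\Delta_1^n}\|z+\Xi w'\|,\qquad y^+=z+\Xi w. \tag{1}
$$

The map $z\mapsto y^+$ is the identity minus a projection onto a convex set, so it is nonexpansive. Two runs with the same noise therefore satisfy

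$$
\|y^t-\tilde y^t\|\le(1-\gamma\mu)^t\|y^0-\tilde y^0\|. \tag{2}
$$

Hence there is a unique stationary law, it has a finite second moment, and every run approaches it geometrically. We denote a sample from it by $x^\infty$.

## 3 Convergence Analysis

We start with the model in which the error can be determined.

**Assumption 3.1.** The objective is $f(x)=\frac12\sum_jh_jx_j^2$ with $0<\mu\le h_j\le L$. The vectors $\xi_i^t$ are i.i.d. $\mathcal N(0,\operatorname{diag}(\lambda_j))$.

This covers every strongly convex quadratic whose Hessian commutes with the noise covariance. Order the coordinates so that $\nu_j=h_j\lambda_j$ is non-increasing, and define

$$
N_k=\sum_{j>k}\nu_j,\qquad R=\frac{N_G}{G}.
$$

**Assumption 3.2.** For some $K$ and all $1\le k\le16G$, we have $0<N_{\lfloor k/2\rfloor}\le KN_k$.

This holds for flat and for polynomially decaying spectra with at least $32G$ nonzero terms. Our main result follows; its proof is in Appendix B.

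**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, with $n=G\ge2$, $\delta=0$ and $\gamma\le1/(2L)$. Put*

$$
\mathcal E=\frac{\gamma}{G}\sum_{j=1}^d\min\{\lambda_j,\ \gamma R\}.
$$

*For every $\varepsilon>0$ there is a constant $C$, depending only on $K$ and $\varepsilon$, such that*

$$
\mathbb P\big(\mathcal E/C\le f(x^\infty)-f^*\le C\mathcal E\big)\ge1-\varepsilon .
$$

The stationary error of SGD Ideal has order $\frac\gamma G\sum_j\lambda_j$. Thus MeritFed caps each noise eigenvalue at $\gamma R$, a level that falls with both $\gamma$ and $1/G$. The proof shows why. Selection pulls coordinate $j$ toward the optimum at a rate of order $\min\{1,\nu_j/R\}$, in addition to the rate $\gamma h_j$ supplied by the gradient.

Next, we allow general objectives and arbitrary other participants.

**Assumption 3.4.** The function $f$ is $L$-smooth. Given the past, the vectors $\xi_i^t$, $i\in\mathcal G$, are i.i.d. and centered. Their covariance $\Sigma$ may depend on the past, and its ordered eigenvalues are at most $\lambda_1\ge\lambda_2\ge\cdots$. For some $\alpha\in(0,1]$,

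$$
\mathbb P\big(\langle u,\xi_i^t\rangle\le-\alpha\|u\|_\Sigma\big)\ge\alpha\quad\text{for all }u. \tag{3}
$$

Gaussian noise satisfies (3) with $\alpha=1/3$. By the Paley–Zygmund inequality, any noise whose linear functionals have bounded kurtosis satisfies it with some $\alpha$. Write $\Lambda_k=\sum_{j>k}\lambda_j$ and $\sigma^2=\Lambda_0$.

**Theorem 3.5.** *Let Assumption 3.4 hold and $\gamma\le1/L$, and let the clients outside $\mathcal G$ send arbitrary vectors. There are $c,C>0$, depending only on $\alpha$, such that*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2(f(x^0)-f^*)}{\gamma T}+\gamma LV+\frac{2\delta}{\gamma},
\qquad
V=\min\Big\{\frac{\sigma^2}{G},\ \frac{C\Lambda_{\lfloor cG\rfloor}}{G}+C\sigma^2e^{-cG}\Big\}.
$$

*If also $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$, then*

$$
\mathbb Ef(x^T)-f^*\le(1-\gamma\mu)^T(f(x^0)-f^*)+\frac{\gamma LV}{2\mu}+\frac{\delta}{\gamma\mu}.
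$$

For $\lambda_j=j^{-a}$ with $a>1$, we get $V=O(G^{-a})$. With small enough $\delta$, about $\epsilon^{-2/a}$ friends then give the deterministic $O(\epsilon^{-2})$ round complexity for finding an $\epsilon$-stationary point. The original bound needs $\epsilon^{-2}$ friends.

The last result shows that Theorem 3.5 is tight, even without malicious clients.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold with $H=I$ and $\lambda_d=0$, and let $\delta=0$ and $\gamma\le1/2$. Add to the $G$ friends $m$ honest clients, $1\le m\le G$. They have independent noise with the same law, and their optimum is $\theta e_d$, where $\theta^2=\gamma N_{12G}/(18m)$. Then, for some $c=c(K)>0$,*

$$
\mathbb Ef(x^\infty)-f^*\ge c\,\frac mG\,\gamma R .
$$

*If $\gamma\le m/(G+m)$, the same lower bound holds for $f(x^\infty)-f^*$ with probability at least $1/192$.*

In this setting, Theorem 3.5 bounds the limiting expected error by $C\gamma R$ against any attack. Taking $m=G$ attains that bound. Already for $m=1$, the error is at least linear in $\gamma$.

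## 4 Examples

**Mean estimation with a decaying spectrum.** Take $H=I$, $\lambda_j=j^{-a}$ for $j<d$, and $\lambda_d=0$, where $a>1$ and $d>32G\gamma^{-1/a}$. Then $R\asymp G^{-a}$, and order $G\gamma^{-1/a}$ eigenvalues exceed the cap. The theorems give the following orders, with constants depending only on $a$ and the confidence level. The last column uses $\gamma=C(a)\log(GT)/T$ and omits logarithms.

| Method | Stationary error | After $T$ rounds |
|---|---|---|
| SGD Ideal | $\gamma\,G^{-1}$ | $G^{-1}T^{-1}$ |
| MeritFed, worst-case other clients | $\gamma\,G^{-a}$ | $G^{-a}T^{-1}$ |
| MeritFed, friends only | $\gamma^{2-1/a}\,G^{-a}$ | $G^{-a}T^{-2+1/a}$ |

In particular, as $\gamma\to0$, MeritFed with two friends beats averaging over any fixed number of friends.

**Isotropic noise.** For $H=I$, $\lambda_j=1$ and $d\ge32G$, we have $R\asymp d/G$ and

$$
\mathcal E\asymp\min\big\{\gamma d/G,\ (\gamma d/G)^2\big\}.
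$$

Once the error of SGD Ideal is below the per-coordinate noise variance, MeritFed squares it.

## 5 Conclusion

The linear speed-up understates the value of friends under merit-based aggregation. Within a round, the weights cancel the strongest noise directions, and this gain survives any attack. Across rounds, they correct accumulated error in many more directions, and this gain can be lost to an almost-friend.

The results have limits. Like the original theorem, they assume that the weights are optimized against $f$ itself. The gains come from this access, so they neither contradict statistical lower bounds nor transfer automatically to a finite validation set. Theorem 3.3 is a statement in probability, and its proof uses Gaussian noise whose covariance commutes with the Hessian. We have not determined the friends-only error beyond that model.

## A Proof of Theorem 3.5

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. and centered, satisfy (3), and have spectral tail sums at most $\Lambda_k$. There are $c,C>0$, depending only on $\alpha$, with the following property. Fix $z$ and $r>0$ with $r^2\ge C\Lambda_{\lfloor cm\rfloor}/m$. With probability at least $1-Ce^{-cm}$,*

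$$
\min_i\langle z+v,\xi_i\rangle\le r\|v\|-\tfrac\alpha2\|z+v\|_\Sigma\quad\text{for all }v. \tag{4}
$$

*Proof.* We may assume that $m$ exceeds a constant depending on $\alpha$. Put $D_v=\|z+v\|_\Sigma+r\|v\|$. The case $D_v=0$ is trivial. Otherwise, define

$$
\ell_v(\xi)=\big(\langle z+v,\xi\rangle-r\|v\|\big)/D_v .
$$

Let $\chi$ equal $1$ on $(-\infty,-\alpha]$, equal $0$ on $[-\alpha/2,\infty)$, and be linear in between. By (3), $\mathbb E\chi(\ell_v)\ge\alpha$. Symmetrization and contraction, with independent signs $\epsilon_i$, give

$$
\mathbb E\sup_v\Big[\mathbb E\chi(\ell_v)-\frac1m\sum_i\chi(\ell_v(\xi_i))\Big]\le\frac4\alpha\,\mathbb E\sup_v\frac1m\sum_i\epsilon_i\ell_v(\xi_i). \tag{5}
$$

Write $\frac1m\sum_i\epsilon_i\xi_i=\Sigma^{1/2}\zeta$ with $\mathbb E\zeta\zeta^\top\preceq I/m$. Let $k=\lfloor cm\rfloor$. Let $P$ project orthogonally onto the span of $\Sigma^{1/2}z$ and the top $k$ eigenvectors of $\Sigma$. Since $(I-P)\Sigma^{1/2}z=0$,

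$$
\langle z+v,\Sigma^{1/2}\zeta\rangle/D_v\le\|P\zeta\|+\|\Sigma^{1/2}(I-P)\zeta\|/r .
$$

Also $r\|v\|/D_v\le1$. Hence the expectation on the right of (5) is at most

$$
\frac{\sqrt{k+1}+1}{\sqrt m}+\frac1r\sqrt{\frac{\Lambda_k}m},
$$

which is at most $\alpha^2/8$ for suitable constants. By McDiarmid's inequality, the supremum on the left of (5) is at most $3\alpha/4$ with probability at least $1-e^{-\alpha^2m/8}$. In that case every $v$ has an index $i$ with $\ell_v(\xi_i)<-\alpha/2$, which implies (4). ∎

Suppose that $v$ minimizes $\|z+v\|$ over the convex hull of the $\xi_i$. Optimality gives $\langle z+v,v\rangle=\min_i\langle z+v,\xi_i\rangle$. On the event (4), therefore,

$$
\langle z+v,v\rangle\le r\|v\|,\qquad
\|z+v\|^2-\|z\|^2\le2r\|v\|-\|v\|^2-\alpha\|z+v\|_\Sigma\le r^2. \tag{6}
$$

*Proof of the theorem.* Condition on the past, and put $x=x^t$ and $z=(1-\frac1{\gamma L})\nabla f(x)$. For $v$ in the convex hull of the friends' noise vectors, smoothness gives

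$$
f\big(x-\gamma(\nabla f(x)+v)\big)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac{L\gamma^2}2\big(\|z+v\|^2-\|z\|^2\big).
$$

Every such point is feasible for the server. We bound the expected minimum of the last bracket in two ways.

The uniform average gives $\sigma^2/G$. Alternatively, apply Lemma A.1 to the first $G-1$ friends. If (4) holds, use their best convex combination. If it fails, use the last friend, whose noise is centered and independent of this event. By (6), the expectation is at most $r^2+Ce^{-cG}\sigma^2$.

After adjusting the constants, we obtain

$$
\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\gamma2\mathbb E\|\nabla f(x^t)\|^2+\frac{L\gamma^2V}2+\delta .
$$

Summing over $t$ proves the first claim. Substituting $\|\nabla f\|^2\ge2\mu(f-f^*)$ and iterating proves the second. ∎

## B Proof of Theorem 3.3

We use the variables of (1) and put $S=\operatorname{diag}(\nu_j)$. The rows of $\Xi$ are independent, and row $j$ has law $\mathcal N(0,\nu_jI)$. Constants $c,C$ depend only on $K$ unless stated otherwise.

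Iterating Assumption 3.2 gives, for each fixed $s\in(0,1]$,

$$
N_{\lfloor sG\rfloor}\le C_sGR,\qquad N_{16G}\ge cGR,\qquad N_0\le CG^CR. \tag{7}
$$

Define

$$
J=\{j:0<\nu_j\le R\},\qquad \rho_j=\gamma h_j+\frac{\nu_j}R,\qquad b_j^2=\frac{\nu_j}{G\rho_j},\qquad B=\sum_{j\in J}b_j^2 .
$$

We have $b_j^2\asymp G^{-1}\min\{\lambda_j/\gamma,R\}$. Since $\nu_{2G}\le R$, fewer than $2G$ indices have $\nu_j>R$, and they contribute at most $2R$ to $\sum_j b_j^2$. On $J$ we have $\rho_j\le3/2$, so $B\ge2N_{2G}/(3G)\ge cR$. Thus $\gamma^2B\asymp\mathcal E$.

It therefore suffices to show that $\|y\|^2\asymp B$ with probability $1-\varepsilon$ under the stationary law. Coordinates with $\nu_j=0$ vanish under this law.

### B.1 Leaving out one coordinate

Fix $j$. Let $\eta$ be row $j$ of $\Xi$, and let the subscript $-j$ denote deletion of that row or coordinate. Put

$$
A=\Xi_{-j}^\top\Xi_{-j},\qquad w^{(j)}=\arg\min_{w'\in\Delta_1^n}\|z_{-j}+\Xi_{-j}w'\|,\qquad u=z_j+\langle\eta,w^{(j)}\rangle,\qquad q=\eta^\top A^{-1}\eta .
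$$

Both $A$ and $w^{(j)}$ are independent of $\eta$. The next two lemmas allow $G\le n\le2G$ columns, for use in Appendix C.

**Lemma B.1.** *We have $\big(\mathbb E\,\lambda_{\min}(A)^{-2n}\big)^{1/(2n)}\le18/N_{6n}\le C/(GR)$.*

*Proof.* Let $W=Z^\top Z$, where $Z$ is a standard Gaussian $6n\times n$ matrix. Halko et al. (2011, Proposition 10.4) give, for $t\ge1$,

$$
\mathbb P\Big(\lambda_{\min}(W)^{-1/2}\ge\frac{e\sqrt{6n}}{5n+1}\,t\Big)\le t^{-(5n+1)} .
$$

Hence $\mathbb P(\lambda_{\min}(W)^{-1}\ge2s/n)\le s^{-5n/2}$ for $s\ge1$. Integrating, we get

$$
\mathbb E\lambda_{\min}(W)^{-2n}\le5(2/n)^{2n}\le(3/n)^{2n}.
$$

Split the rows of $\Xi_{-j}$ into consecutive blocks of size $6n$. Then $A\succeq\sum_{l\ge1}\nu_{6nl+1}W_l$, where the $W_l$ are copies of $W$. The coefficients sum to at least $N_{6n}/(6n)$. Convexity of $s\mapsto s^{-2n}$ finishes the proof. ∎

In particular, for $n=G$,

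$$
\mathbb P\big(\lambda_{\min}(A)<cGR\big)\le4^{-G},\qquad \mathbb Eq=\nu_j\,\mathbb E\operatorname{tr}A^{-1}\le C\nu_j/R. \tag{8}
$$

**Lemma B.2.** *For any row $\eta$, the following hold.*

*(a) The number $y_j^+$ lies between $u/(1+q)$ and $u$.*

*(b) If $w^{(j)}\pm\pi\in\Delta_1^n$, then $(y_j^+)^2\le(u+\langle\eta,\pi\rangle)^2+\|\Xi_{-j}\pi\|^2$.*

*Proof.* (a) Put $\Delta w=w-w^{(j)}$, so that $\langle\eta,\Delta w\rangle=y_j^+-u$. The optimality conditions for $w$ and $w^{(j)}$ are

$$
\langle z_{-j}+\Xi_{-j}w,\Xi_{-j}\Delta w\rangle+y_j^+(y_j^+-u)\le0,\qquad
\langle z_{-j}+\Xi_{-j}w^{(j)},\Xi_{-j}\Delta w\rangle\ge0 .
$$

Subtracting gives $\Delta w^\top A\,\Delta w\le y_j^+(u-y_j^+)$, so $y_j^+$ lies between $0$ and $u$. By Cauchy–Schwarz, $(u-y_j^+)^2\le q\,y_j^+(u-y_j^+)$. Thus $|u-y_j^+|\le q|y_j^+|$.

(b) Let $\varphi(w')=\|z_{-j}+\Xi_{-j}w'\|^2$. Both directions $\pm\pi$ are feasible at the minimizer $w^{(j)}$, so

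$$
\varphi(w^{(j)}+\pi)=\varphi(w^{(j)})+\|\Xi_{-j}\pi\|^2 .
$$

Compare $w$ with $w^{(j)}+\pi$ in the full problem, and use $\varphi(w)\ge\varphi(w^{(j)})$. ∎

### B.2 Stationary estimates

From here until the end of Appendix B, $n=G$.

**Lemma B.3.** *Under the stationary law, $\mathbb E\|y\|_S\le CR$. Moreover, $\mathbb E\|w^{(j)}\|^2\le C/G$ for every $j\in J$.*

*Proof.* Put $v=\Xi w$. We first show that, for fixed $z$,

$$
\mathbb E\Big[\|z+v\|^2-\|z\|^2+\tfrac13\|z+v\|_S+\tfrac12\|v\|^2\Big]\le CR+Ce^{-cG}\|z\|_S. \tag{9}
$$

By (7), Lemma A.1 applies with $\alpha=1/3$ and $r^2=CR$. On its event, (6) bounds the bracket by $2r^2$. Off that event, we use

$$
\|z+v\|\le\|z+\Xi_1\|,\qquad \|v\|\le\max_i\|\Xi_i\|,\qquad \|v\|_S\le\sqrt{N_0}\,\|v\| .
$$

These bound the bracket from above by a variable with $L^2$ norm at most $C(\|z\|_S+\sqrt G N_0)$. Cauchy–Schwarz and the last inequality of (7) give (9). Deleting a row only decreases the tail sums, so (9) also holds for the problem without row $j$.

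In stationarity,

$$
\mathbb E\|y^+\|^2\ge\mathbb E\|z\|^2,\qquad \mathbb E\|z\|_S\le\mathbb E\|y\|_S=\mathbb E\|y^+\|_S .
$$

For $G$ above a constant, (9) therefore yields $\mathbb E\|y\|_S\le CR$.

For smaller $G$, compare with whichever of $\Xi_1,\Xi_2$ has the smaller inner product with $z$. This gives

$$
0\le\mathbb E\big[\|y^+\|^2-\|z\|^2\big]\le-\mathbb E\|z\|_S+2N_0 .
$$

Here $N_0\le CR$ and $\|y\|_S\le2\|z\|_S$, so the first claim follows in this case too.

For the second claim, use $w^{(j)}$ as a competitor in the full problem. Then apply (9) without row $j$:

$$
0\le\mathbb E\big[\|y^+\|^2-\|z\|^2\big]
\le\mathbb E\big[\|z_{-j}+\Xi_{-j}w^{(j)}\|^2-\|z_{-j}\|^2\big]+\nu_j
\le CR-\tfrac12\mathbb E\|\Xi_{-j}w^{(j)}\|^2 .
$$

By (8) and $\|w^{(j)}\|\le1$, we conclude that $\mathbb E\|w^{(j)}\|^2\le C/G+4^{-G}$. ∎

### B.3 The restoring force

In this subsection, constants may also depend on a parameter $M\ge1$. We first show that the weights are often spread over many clients.

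**Lemma B.4.** *There is $c_1\in(0,1]$ with the following property. Fix $j$ and $z$ with $\|z\|_S\le MR$. With probability at least $c_1$, the set $I=\{i:w_i^{(j)}\ge1/(2G)\}$ has at least $\max\{2,c_1G\}$ elements.*

*Proof.* We work in the problem without row $j$ and drop the index $j$.

*Large $G$.* With probability at least $1/2$, the event (4) holds together with

$$
\lambda_{\min}(A)\ge cGR,\qquad \|\Xi^\top z\|\le3\sqrt G\,MR .
$$

Then $\|w\|\le C\|v\|/\sqrt{GR}$. By (6),

$$
\|v\|^2=\langle z+v,v\rangle-\langle\Xi^\top z,w\rangle\le C\sqrt R\,\|v\| .
$$

Hence $\|w\|^2\le C/G$. Since $\frac12\le\sum_{i\in I}w_i\le\sqrt{|I|}\,\|w\|$, we obtain $|I|\ge cG$. This is at least $2$ once $G$ exceeds a constant $G_1$.

*The case $G\le G_1$.* Let $\bar w=\mathbf 1/G$ and $p=z+\Xi\bar w$. Let $\phi$ be the projection of $\Xi^\top p$ onto $\mathbf 1^\perp$. Optimality gives $\|\Xi(w-\bar w)\|^2\le-\langle\phi,w-\bar w\rangle$, so

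$$
\|w-\bar w\|\le\|\phi\|/\lambda_{\min}(A).
$$

The restriction of $\Xi$ to $\mathbf 1^\perp$ is independent of $p$. Given $p$, therefore, $\phi\sim\mathcal N(0,\|p\|_S^2I_{G-1})$. Also $\mathbb E\|p\|_S^2\le M^2R^2+N_0^2\le CR^2$. Together with Lemma B.1, this gives, for $t\le1$,

$$
\mathbb P(\|\phi\|\le tR)\ge ct^{G-1},\qquad \mathbb P\big(\lambda_{\min}(A)\le2GtR\big)\le(Ct)^{2G}.
$$

For a small constant $t$, the first probability exceeds the second by a positive constant. With at least that probability, $\|w-\bar w\|\le1/(2G)$, and then $|I|=G$. ∎

**Lemma B.5.** *For $j\in J$ and fixed $z$,*

$$
\mathbb E(y_j^+)^2\le z_j^2+\nu_j\mathbb E\|w^{(j)}\|^2-c\,\frac{\nu_j}R\,z_j^2\,\mathbf 1\{\|z\|_S\le MR\}.
$$

*Proof.* Without the last term, this follows from Lemma B.2(a). Assume now that $\|z\|_S\le MR$, and put $k=\lfloor c_1G/4\rfloor$.

On the event of Lemma B.4, let $\mathcal P$ consist of the vectors $\pi$ such that

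- $\pi$ is supported on $I$ and $\sum_i\pi_i=0$;
- $\|\pi\|_\infty\le1/(2G)$;
- $\pi$ is orthogonal to every row $l\le k$ of $\Xi$ with $l\ne j$.

Off that event, put $\mathcal P=\{0\}$. The set $\mathcal P$ is symmetric and independent of $\eta$, and $w^{(j)}\pm\pi\in\Delta_1^G$ for all $\pi\in\mathcal P$.

On the event, $\mathcal P$ is a central section of a cube of side $1/G$. Its dimension is $D\ge|I|-1-k\ge c_1G/4$. Vaaler (1979) proved that every central section of a cube of side $1$ has volume at least $1$, so $\operatorname{vol}_D(\mathcal P)\ge G^{-D}$. For a standard Gaussian vector $g$, Urysohn's inequality gives

$$
\mathbb E_g\max_{\pi\in\mathcal P}\langle g,\pi\rangle\ge cD\operatorname{vol}_D(\mathcal P)^{1/D}\ge c .
$$

Consequently $\omega=\max_{\pi\in\mathcal P}\langle\eta,\pi\rangle$ satisfies $\mathbb E\omega\ge c\sqrt{\nu_j}$. Since $\omega\le\|\eta\|_1/(2G)$, it also satisfies $\mathbb E\omega^2\le\nu_j\le R$.

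Let $\pi^*$ be a maximizer, and let $\Xi_{>k}$ consist of the rows beyond $k$. The Chevet–Gordon bound and Gaussian concentration give

$$
\mathbb E\|\Xi_{>k}\|_{\rm op}^2\le C(N_k+G\nu_{k+1})\le CGR .
$$

The last step uses (7) and $\nu_{k+1}\le2N_{\lfloor k/2\rfloor}/(k+1)$. As $\|\pi^*\|^2\le1/(4G)$, it follows that $\mathbb E\|\Xi_{-j}\pi^*\|^2\le CR$.

Apply Lemma B.2(b) with $\pi=-t\operatorname{sign}(z_j)\pi^*$, where $t\in[0,1]$. The variable $\omega$ is even in $\eta$, so $\mathbb E[\omega\langle\eta,w^{(j)}\rangle]=0$. Therefore

$$
\mathbb E(y_j^+)^2\le z_j^2+\nu_j\mathbb E\|w^{(j)}\|^2-ct|z_j|\sqrt{\nu_j}+Ct^2R .
$$

Choose $t=c'|z_j|\sqrt{\nu_j}/R$ with a small constant $c'$. This is admissible because $|z_j|\sqrt{\nu_j}\le MR$, and it proves the claim. ∎

### B.4 The upper bound

Let $\mathcal T=\{\|y\|_S\le MR\}$. By Lemma B.3, we can choose $M=M(K,\varepsilon)$ so that $\mathbb P(\mathcal T^c)\le\varepsilon/4$.

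Average Lemma B.5 over the stationary law. Using Lemma B.3 and $y_j^2/4\le z_j^2\le(1-\gamma h_j)y_j^2$, we obtain

$$
\gamma h_j\,\mathbb Ey_j^2+c\,\frac{\nu_j}R\,\mathbb E[y_j^2\mathbf 1_{\mathcal T}]\le\frac{C\nu_j}G,\qquad j\in J.
$$

Thus $\mathbb E[y_j^2\mathbf 1_{\mathcal T}]\le Cb_j^2$ for $j\in J$. On $\mathcal T$, the remaining coordinates satisfy

$$
\sum_{\nu_j>R}y_j^2\le\|y\|_S^2/R\le M^2R\le CB .
$$

By Markov's inequality, $\|y\|^2\le C(K,\varepsilon)B$ with probability at least $1-\varepsilon/2$.

### B.5 The lower bound

We claim that, for every $j\in J$ and $\beta\in(0,1)$,

$$
\mathbb P(|y_j|\le\beta^3b_j)\le C\beta. \tag{10}
$$

Write $b=b_j$ and $\tau^2=\nu_j/G=b^2\rho_j$. Given $z$ and $\Xi_{-j}$, the variable $u-z_j$ is a centered Gaussian with variance $\nu_j\|w^{(j)}\|^2\ge\tau^2$. By Lemma B.3, this variance has mean at most $C\tau^2$.

*Case $\tau>\beta b$.* By Lemma B.2(a), the event $|y_j^+|\le\beta^3b$ forces either $1+q>1/\beta$ or $|u|\le\beta\tau$. The first has probability at most $C\beta$ by (8). The second has probability at most $\beta$. Stationarity gives (10).

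*Case $\tau\le\beta b$.* Put $\psi_l(s)=\sqrt{s^2+l^2}$ and $\psi=\psi_{\beta b}-\psi_b$. Then $0\le s\psi'(s)\le b$, so

$$
\psi(s)-\psi(ts)\le b\log(1/t)\qquad\text{for }t\in(0,1].
$$

Apply this to the contractions $u\mapsto y_j^+$ and $y_j\mapsto z_j$. Since $\mathbb E\psi(y_j^+)=\mathbb E\psi(y_j)$, inequality (8) gives

$$
\mathbb E\psi(u)-\mathbb E\psi(z_j)\le b\,(\mathbb Eq+2\gamma h_j)\le Cb\rho_j=C\tau^2/b .
$$

Because $\psi_b''\le1/b$, we also have $\mathbb E\psi_b(u)-\mathbb E\psi_b(z_j)\le C\tau^2/b$. Adding the two bounds yields

$$
\mathbb E\psi_{\beta b}(u)-\mathbb E\psi_{\beta b}(z_j)\le C\tau^2/b .
$$

The function $\psi_{\beta b}$ is convex, so its conditional mean increment is nonnegative and increases with the Gaussian variance. Its second derivative is at least $c/(\beta b)$ on $[-2\beta b,2\beta b]$. Since $\tau\le\beta b$, the conditional mean increment is at least $c\tau^2/(\beta b)$ whenever $|z_j|\le\beta b$. Hence $\mathbb P(|z_j|\le\beta b)\le C\beta$. As $|z_j|\le|y_j|$, this proves (10).

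By (10) and Markov's inequality,

$$
\sum_{j\in J}b_j^2\,\mathbf 1\{|y_j|\le\beta^3b_j\}\le B/2
$$

with probability at least $1-2C\beta$. On this event, $\|y\|^2\ge\beta^6B/2$. Choosing $\beta$ so that $2C\beta\le\varepsilon/2$ completes the proof. ∎

## C Proof of Theorem 3.6

Let $n=G+m$, and let $\mathcal S$ be the set of added clients. The dynamics is again (1), except that the last row of $\Xi$ is the deterministic vector $\eta=\theta\mathbf 1_{\mathcal S}$. The contraction (2) still holds. The half-space $y_d\ge0$ is invariant, so $y_d\ge0$ under the stationary law.

Leave out coordinate $d$, and put

$$
W=\sum_{i\in\mathcal S}w_i^{(d)},\qquad \bar q=\frac{\theta^2m}{\lambda_{\min}(A)}\ge q,\qquad u=(1-\gamma)y_d+\theta W\ge0 .
$$

Lemma B.1 and the choice of $\theta$ give $\mathbb E\bar q\le\gamma$. Lemma B.2(a) gives

$$
(1-\bar q)u\le y_d^+\le u .
$$

The columns of $\Xi_{-d}$ are exchangeable and independent of $y$, and $\bar q$ is a symmetric function of them. Therefore

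$$
\mathbb E[W\mid y]=\frac mn,\qquad \mathbb E[(1-\bar q)W\mid y]=\frac mn(1-\mathbb E\bar q).
$$

Put $Y=\theta m/(n\gamma)$. Taking stationary expectations, we obtain

$$
(1-\gamma)^2\mathbb Ey_d+(1-\gamma)\gamma Y\le\mathbb Ey_d\le(1-\gamma)\mathbb Ey_d+\gamma Y .
$$

Thus $Y/4\le\mathbb Ey_d\le Y$. By (7),

$$
\mathbb Ef(x^\infty)\ge\frac{\gamma^2Y^2}{32}=\frac{\gamma\,mN_{12G}}{576\,n^2}\ge c\,\frac mG\,\gamma R .
$$

Finally, suppose that $\gamma\le m/n$. Squaring $0\le y_d^+\le u$ and using $W^2\le W$ gives

$$
\gamma\,\mathbb Ey_d^2\le2\gamma Y^2+\theta^2m/n\le3\gamma Y^2 .
$$

The Paley–Zygmund inequality now yields $\mathbb P(y_d\ge Y/8)\ge1/192$, which proves the second claim after decreasing $c$. ∎
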